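\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Federated Learning with Mismatched Constraint and Loss Geometries: Round Complexity for All Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning with convex Lipschitz losses and heterogeneous data takes about $1/\varepsilon$ communication rounds when the constraint set and the losses are both Euclidean. Many learning problems pair two different geometries, for example an $\ell_1$ constraint with normalized features. In this paper, we determine the number of rounds, up to logarithmic factors, for every pair of symmetric norms, every dimension $n$, and every accuracy $\varepsilon$. For an $\ell_p$ ball and $\ell_q$-Lipschitz losses with $p\le q$, the answer is $\min\{n,\varepsilon^{-1/(1+1/p-1/q)}\}$. This is polynomially below $1/\varepsilon$ whenever $p<q$, and it can be as small as $\varepsilon^{-1/2}$ without smoothness or data similarity. Our algorithm, FedSQ, follows FedCET in letting each client correct its drift with a private record of its disagreement with the server. We show that such a correction can track an arbitrary server trajectory, and we construct a cutting-plane trajectory that is cheap to track. Each client shares one vector and one scalar per round. The matching lower bound holds for messages of any length, for all protocols that commute with sign changes of the coordinates.
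\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Round Complexity, Non-Euclidean Geometry, Cutting Planes
\end{IEEEkeywords}

\section{Introduction}

Communication rounds are a dominant cost in federated learning, so clients do substantial local work between them \cite{fedavg}. Under heterogeneous data, local work pulls each client toward its own minimizer, and this drift has to be corrected. SCAFFOLD \cite{scaffold} transmits a correction. FedCET \cite{fedcet}, which builds on NIDS \cite{nids}, shows that the correction can stay private. Each client accumulates its disagreement with the server, weights it through the learning rate, leaves it unchanged in iterations without averaging, and shares a single vector.

The limits of local work are well understood in Euclidean geometry. Arjevani and Shamir \cite{as} proved that Lipschitz convex losses on a Euclidean ball require $\Omega(1/\varepsilon)$ rounds, even with unbounded local computation, under a structural assumption on the algorithm. Primal--dual methods attain this bound \cite{llz,scaman}. For smooth and highly heterogeneous losses, Woodworth, Patel and Srebro \cite{wps} showed that accelerated minibatch methods are already optimal.

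In learning, however, the constraint set expresses a prior on the model, while the Lipschitz condition comes from the features, and the two geometries often differ. Guzm\'an \cite{guzman} posed the first-order oracle complexity of such nonstandard settings as an open problem. We consider the corresponding question for communication: \emph{how many rounds are needed when the model lies in an $\ell_p$ ball and the losses are Lipschitz in $\ell_q$?} To our knowledge it has not been answered. Methods that evaluate one subgradient per round need $\Omega(\varepsilon^{-p})$ rounds in high dimension, whatever $q$ is \cite{ny}; see \cite{dg} for parallel queries. The Euclidean methods need $1/\varepsilon$ rounds, times a power of the dimension unless $p\le2\le q$. Area convexity \cite{sherman} gives $\widetilde O(1/\varepsilon)$ iterations for bilinear games between a cube and a simplex. None of these bounds is below $1/\varepsilon$.

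In this paper, we answer the question for all symmetric norms. The starting point is that a private correction of the FedCET type does not need the server to average models. With coordinatewise learning rates, it lets a client track \emph{any} server trajectory, and rounds can be discarded after the fact. The tracking error is controlled by the square function of the trajectory, that is, the root of the summed squared increments in each coordinate. The server is therefore free to run a cutting-plane method. Our main technical result selects points from nested convex sets so that, after a few rounds are discarded, the square function is as small as if the largest coordinates of the solution had been known in advance.

Several ingredients are borrowed. The server runs a level method \cite{lnn}, and selecting stable points from nested sets is the subject of convex body chasing \cite{chasing}. Our center is a partial version of the entropic barrier \cite{be}. The client analysis is an optimistic regret bound for a dual player \cite{rs,wa}, with potentials modeled on AdaGrad \cite{adagrad} and Squint \cite{squint}. The lower bound adapts the chain of \cite{as}.

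\section{Preliminaries}

\subsection{Notations}

The dimension is $n$, and $\lambda=\lceil\log_2(2n)\rceil$. Squares and square roots of vectors are taken entrywise. For an index set $H$, $y_H$ is the restriction of $y$ to $H$. A \emph{symmetric body} is a compact convex subset of $\R^n$ with nonempty interior that is invariant under permutations and sign changes of the coordinates. We use two published facts.

\emph{Fact 1} (Gr\"unbaum's inequality \cite[Lemma 5.12]{lv}). A halfspace that contains the mean of a log-concave probability density has probability at least $1/e$.

\emph{Fact 2} (displacement convexity \cite{mccann}). Let $h,h'$ have compactly supported densities on $\R^k$. They can be coupled so that $(h+h')/2$ has a density whose value of $\int\pi\ln\pi$ is at most the average of the values for $h$ and $h'$.

\subsection{Problem Settings}

There are $N\ge2$ clients, and client $i$ alone knows $f_i$. The goal is to solve
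\begin{equation}\label{problem}
f^*=\min_{x\in\cX}f(x),\qquad f(x)=\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}

\begin{assumption}\label{a1}
The sets $\cX$ and $\cG$ are known symmetric bodies.
\end{assumption}

\begin{assumption}\label{a2}
Each $f_i:\R^n\to\R$ is convex, and all its subgradients lie in $\cG$.
\end{assumption}

Thus $f_i$ is $1$-Lipschitz in the norm whose dual unit ball is $\cG$. No relation between different losses is assumed.

In one \emph{round}, every client sends a message to the server, which then broadcasts a message. A message is a finite list of vectors and scalars. The server produces the output $\hat x\in\cX$, whose \emph{error} is $f(\hat x)-f^*$. Only rounds are counted.

A deterministic protocol is \emph{sign-equivariant} if each party's rule has the following property for every diagonal matrix $\Sigma$ with entries $\pm1$. When the party's loss $f_i$ (if any) is replaced by $f_i\circ\Sigma$ and all vectors it has received are multiplied by $\Sigma$, the vectors it sends or outputs are multiplied by $\Sigma$ and the scalars are unchanged. This plays the role of the span assumption in \cite{as} and the zero-respecting assumption in \cite{wps}. It allows gradient, mirror and proximal steps started at the origin, coordinatewise learning rates, and exact local minimization, with ties broken by least Euclidean norm.

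For $1\le k\le n$, let
\begin{equation*}
A(k)=\max_{x\in\cX}\sum_{j\le k}x_j,\qquad B(k)=\max_{\xi\in\cG}\sum_{j\le k}\xi_j .
\end{equation*}
By symmetry, $A(k)$ bounds the sum of any $k$ absolute entries of a point of $\cX$. By averaging over permutations and signs, $\cX$ contains every vector with at most $k$ nonzero entries, each of size at most $A(k)/k$. The same holds for $B$ and $\cG$. The complexity will be expressed through
\begin{align*}
\cE(m)&=\max_{m\le k\le n}\frac{A(k)B(k)}{k},\\
T^*(\varepsilon)&=\min\big(\{m\le n:\cE(m)\le\varepsilon m\}\cup\{n\}\big).
\end{align*}
Finally, let $\Gamma=\max\{\langle\xi,x\rangle:\xi\in\cG,\ x\in\cX\}$.

\section{Main Results}

We first describe FedSQ. We then bound its error and show that no sign-equivariant protocol is substantially faster.

\subsection{Algorithm Description}

Fix an integer $1\le m\le n$ and put
\begin{equation*}
\varepsilon_0=\frac{\cE(m)}{m},\quad \Lambda=2^{16}\lambda^3,\quad \bar V=16m\lambda^2,\quad T=200m\lambda^2 .
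\end{equation*}
Since $\Gamma\le A(n)B(1)\le nA(1)B(1)$ and $\varepsilon_0\ge A(1)B(1)/n^2$,
\begin{equation}\label{gamma}
\Gamma\le n^3\varepsilon_0 .
\end{equation}
One run of FedSQ tests a level $\gamma$ for the objective. Algorithm~\ref{search} finds the right level by bisection.

\begin{algorithm}
\caption{Level Search}\label{search}
\begin{algorithmic}
\STATE \textbf{Initialization}: compute $f(0)$ in one round. Set $\gamma_+=f(0)$, $\gamma_-=f(0)-n^3\varepsilon_0$ and $\hat x=0$.
\WHILE{$\gamma_+-\gamma_->\varepsilon_0$}
\STATE Run Algorithm~\ref{main} with $\gamma=(\gamma_-+\gamma_+)/2$.
\STATE If it fails, set $\gamma_-=\gamma$. Otherwise set $\gamma_+=\gamma$ and replace $\hat x$ by its output.
\ENDWHILE
\STATE \textbf{Output} $\hat x$.
\end{algorithmic}
\end{algorithm}

\emph{Blocks.} Let $k_s=\min\{2^sm,n\}$ for $s=0,1,\dots$, stopping at the first $s$ with $k_s=n$. A \emph{block} is a pair $b=(s,\sigma)$ with $\sigma=\pm1$, so there are at most $2\lambda$ blocks. Write $k_b=k_s$, $\sigma_b=\sigma$, $A_b=A(k_b)$ and $B_b=B(k_b)$. The two blocks with $s=0$ are \emph{head} blocks, and the others are \emph{tail} blocks.

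For $y=(y^b)_b$ with $y^b\in\R^n$, put $Py=\sum_b\sigma_bA_by^b$. Let $K_1$ be the set of all $y\ge0$ such that $Py\in\cX$, $\|y^b\|_1\le1$ in every block, and $\|y^b\|_\infty\le2/k_b$ in every tail block. Then
\begin{equation}\label{onto}
PK_1=\cX .
\end{equation}
To see this, rank the entries of $x\in\cX$ by absolute value. Place those with rank in $(k_{s-1},k_s]$, where $k_{-1}=0$, in block $(s,+1)$ or $(s,-1)$ according to their sign, and divide their absolute values by $A(k_s)$. For $s\ge1$ these entries have size at most $A(k_{s-1})/k_{s-1}\le2A(k_s)/k_s$.

\emph{Centers.} The public state at time $t$ consists of a compact convex set $K_t\subseteq K_1$, positive weights $w_j^b(t)$ on the tail blocks, and a set $H_t$ of \emph{frozen} coordinates $(b,j)$ in the head blocks. Over time, $K_t$ shrinks while $w(t)$ and $H_t$ grow. Define
\begin{align*}
r_t(y)&=m\sum_b\Big(\lambda+\sum_jy_j^b\ln y_j^b\Big)+\sum_{b\text{ tail}}\sum_jw_j^b(t)\Big(\frac{k_by_j^b}{2}\Big)^2,\\
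\phi_t(h)&=\min\{r_t(y):y\in K_t,\ y_{H_t}=h\},\\
V_t&=-\ln\int_{[0,1]^{H_t}}e^{-\phi_t(h)}\,dh .
\end{align*}
The minimum of an empty set is $+\infty$. When $H_t=\emptyset$, the integral is evaluation at the single empty vector $h$. The function $r_t$ is strictly convex, and it is nonnegative on $K_1$ because $\lambda\ge\ln(n+1)$. Hence $\phi_t$ is convex, and its minimizer $y_t(h)$ is unique.

Time is divided into \emph{phases}, the first starting at time $1$. A phase that started at time $\tau$ includes time $t$ as long as
\begin{equation}\label{phase}
H_t=H_\tau\quad\text{and}\quad V_t\le V_\tau+1/6 .
\end{equation}
Otherwise a new phase starts at $t$. Let $\bar h$ be the mean of the density proportional to $e^{-\phi_\tau}$. For each $t$ in the phase, draw $h$ from the density proportional to $e^{-\phi_t(h)+\langle\nu,h\rangle}$, with $\nu$ chosen so that $\E h=\bar h$, and set
\begin{equation}\label{center}
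Y_t=y_t(h),\qquad c(t)=\E Y_t,\qquad x(t)=Pc(t).
\end{equation}
The center $c(t)$ is deterministic, and its frozen coordinates are constant during a phase.

Start with $H_1=H_2=\emptyset$ and $w_j^b(1)=w_j^b(2)=m/n$. With $\Delta(t)=c(t+1)-c(t)$, the updates are
\begin{align}
w_j^b(t+2)&=w_j^b(t+1)\Big(1+\frac{(k_b\Delta_j^b(t)/2)^2}{\Lambda}\Big),\label{wup}\\
H_{t+2}&=\Big\{(b,j):b\text{ head},\ \sum_{t'\le t}\Delta_j^b(t')^2>\frac{\Lambda^2}{m^2}\Big\}.\label{hup}
\end{align}
Thus a tail coordinate that moves becomes harder to move, and a head coordinate that has moved too much is frozen.

\emph{Local training.} For each block, client $i$ keeps a private vector $d_i^b\in\R^n$, and all parties keep a public vector $v^b\in\R^n_+$. Put $\rho_b=\Lambda A_b/k_b$, $\beta_b=B_b/k_b$ and
\begin{equation*}
\Psi_b(u;v)=\beta_b\sum_j\Big[\sqrt{u_j^2+v_j}+\frac{\rho_b}{n}\,e^{-v_j/(4\rho_b^2)}\cosh\frac{u_j}{2\rho_b}\Big].
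\end{equation*}
In round $t$, client $i$ computes the minimizer $(u_i^b)_b$ of
\begin{equation}\label{local}
f_i\Big(x(t)+\sum_b(d_i^b-u^b)\Big)+\sum_b\Psi_b(u^b;v^b).
\end{equation}
This function is strictly convex and coercive. The local model is $x_i(t)=x(t)+\sum_b(d_i^b-u_i^b)$. By optimality, there is a vector
\begin{equation}\label{kkt}
g_i(t)\in\partial f_i(x_i(t))\cap\bigcap_b\partial_u\Psi_b(u_i^b;v^b),
\end{equation}
and we take the one of least Euclidean norm. The client shares the affine function
\begin{equation*}
\ell_{i,t}(x)=f_i(x_i(t))+\langle g_i(t),x-x_i(t)\rangle ,
\end{equation*}
which satisfies $\ell_{i,t}\le f_i$ and consists of one vector and one scalar.

\begin{algorithm}
\caption{FedSQ with level $\gamma$}\label{main}
\begin{algorithmic}
\STATE \textbf{Initialization}: $d_i^b=v^b=0$, $\cT=\emptyset$, and $c(1)$ from (\ref{center}).
\FOR{$t=1$ \textbf{to} $T$}
\STATE Each client solves (\ref{local}) and sends $\ell_{i,t}$.
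\STATE The server broadcasts $\ell_t=\frac1N\sum_i\ell_{i,t}$.
\STATE All parties set $K_{t+1}=\{y\in K_t:\ell_t(Py)\le\gamma\}$.
\STATE If $V_{t+1}>\bar V$, stop and \textbf{fail}.
\STATE All parties compute $c(t+1)$ and apply (\ref{wup}) and (\ref{hup}).
\IF{$t$ and $t+1$ lie in one phase and $H_{t+2}=H_{t+1}$}
\STATE Add $t$ to the set $\cT$ of \emph{kept} rounds.
\STATE With $\delta^b(t)=\sigma_bA_b\Delta^b(t)$, set
\STATE \quad $d_i^b\leftarrow u_i^b+\delta^b(t)$ and $v^b\leftarrow v^b+\delta^b(t)^2$.
\ENDIF
\ENDFOR
\STATE \textbf{Output} $\bar x=\frac1{|\cT|}\sum_{t\in\cT}x(t+1)$.
\end{algorithmic}
\end{algorithm}

Since $\sum_b\delta^b(t)=x(t+1)-x(t)$, the private vectors satisfy
\begin{equation}\label{accum}
\sum_bd_i^b=\sum_{t\in\cT}\big(x(t+1)-x_i(t)\big).
\end{equation}
They record the accumulated disagreement with the server, as in FedCET. Indeed, with a single block and $\Psi(u)=\|u\|_2^2/(2\alpha)$, the local step would read $x_i(t)=x(t)-\alpha g_i(t)+d_i$, an implicit drift-corrected step with learning rate $\alpha$. The functions $\Psi_b$ replace $\alpha$ by coordinatewise learning rates.

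A sign change in coordinate $j$ exchanges $y_j^{(s,+1)}$ with $y_j^{(s,-1)}$. All the rules above respect this exchange and all choices are unique, so FedSQ is sign-equivariant.

\subsection{Convergence Analysis}

For a random point $Y$ of $K_t$, define
\begin{equation*}
\Theta_t(Y)=\E\,r_t(Y)+\mathrm{KL}\big(\mathrm{law}(Y_{H_t})\,\big\|\,\mathrm{Unif}[0,1]^{H_t}\big).
\end{equation*}
The last term is $\int\pi\ln\pi$, where $\pi$ is the density of $Y_{H_t}$. By the Gibbs variational principle, $V_t=\min_Y\Theta_t(Y)$. The minimum is attained by $Y_t^*=y_t(h)$ with $h$ drawn from the density proportional to $e^{-\phi_t}$.

For $t\le t'$ we have $K_{t'}\subseteq K_t$, $r_t\le r_{t'}$ and $H_t\subseteq H_{t'}$. Taking marginals cannot increase the KL divergence, so
\begin{equation}\label{mono}
\Theta_t(Y)\le\Theta_{t'}(Y)\ \text{ for $Y$ in $K_{t'}$},\qquad 0\le V_t\le V_{t'} .
\end{equation}
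Our first lemma shows that freezing costs only a constant, however many coordinates are frozen.

\begin{lemma}\label{freeze}
If $V_t<\infty$, the vector $\nu$ used in (\ref{center}) exists and is unique, $c(t)\in K_t$, and $\Theta_t(Y_t)\le V_t+2$.
\end{lemma}

\begin{proof}
The claim is immediate if $H_t=\emptyset$. Otherwise, let $\tau$ be the start of the phase, so that $\phi_t\ge\phi_\tau$. By Fact~1 and (\ref{phase}), every halfspace $F$ with $\bar h$ on its boundary satisfies
\begin{equation*}
\int_Fe^{-\phi_t}\ge\frac{e^{-V_\tau}}{e}-\big(e^{-V_\tau}-e^{-V_t}\big)\ge\frac{e^{-V_\tau}}5 .
\end{equation*}
Hence $Z(\nu)=\int e^{-\phi_t(h)+\langle\nu,h-\bar h\rangle}dh$ is coercive, strictly convex, and at least $e^{-V_\tau}/5$. Its minimizer is the unique $\nu$ that gives mean $\bar h$. For this $\nu$, substituting the density gives $\Theta_t(Y_t)=-\ln Z(\nu)\le V_\tau+\ln5\le V_t+2$. Finally, $c(t)\in K_t$ by convexity.
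\end{proof}

Next, we measure the movement of the centers by
\begin{align*}
J_t(y,\tilde y)={}&\frac m4\sum_b\big\|\sqrt{y^b}-\sqrt{\tilde y^b}\big\|_2^2\\
&+\frac14\sum_{b\text{ tail}}\sum_jw_j^b(t)\Big(\frac{k_b(y_j^b-\tilde y_j^b)}2\Big)^2 .
\end{align*}
This function is jointly convex, and $\sqrt{J_t}$ is a metric.

\begin{lemma}\label{stable}
If $t\le t'$ and $V_{t'}<\infty$, then
\begin{equation*}
J_t(c(t),c(t'))\le V_{t'}-V_t+4 .
\end{equation*}
\end{lemma}

\begin{proof}
For $a,\tilde a\ge0$ not both zero, Pinsker's inequality gives
\begin{align*}
&\frac{a\ln a+\tilde a\ln\tilde a}2-\frac{a+\tilde a}2\ln\frac{a+\tilde a}2\\
&\qquad\ge\frac{(a-\tilde a)^2}{4(a+\tilde a)}\ge\frac{(\sqrt a-\sqrt{\tilde a})^2}4 .
\end{align*}
Therefore $r_t(\frac{y+\tilde y}2)\le\frac12r_t(y)+\frac12r_t(\tilde y)-J_t(y,\tilde y)$.

Let $Y$ be a random point of $K_t$ with $\Theta_t(Y)<\infty$. Couple the $H_t$-coordinates of $Y$ and $Y_t^*$ as in Fact~2, and extend the coupling using the conditional laws of the other coordinates. The midpoint lies in $K_t$, so
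\begin{equation*}
V_t\le\Theta_t\Big(\frac{Y_t^*+Y}2\Big)\le\frac{V_t+\Theta_t(Y)}2-\E J_t(Y_t^*,Y).
\end{equation*}
By Jensen's inequality, $2J_t(\E Y_t^*,\E Y)\le\Theta_t(Y)-V_t$. Apply this to $Y_t$ and to $Y_{t'}$. By Lemma~\ref{freeze} and (\ref{mono}), the right-hand sides are at most $2$ and $V_{t'}-V_t+2$. The triangle inequality for $\sqrt{J_t}$ completes the proof.
\end{proof}

The following lemma is the central estimate. It uses nothing about the cuts except that the sets $K_t$ are convex and nested.

\begin{lemma}\label{square}
Suppose that Algorithm~\ref{main} has completed $t_0\le T$ rounds without failing. Then:
\begin{itemize}
\item[(i)] $|H_{t_0+2}|\le2m$, and $\sum_jw_j^b(t_0+2)\le2m$ in every tail block;
\item[(ii)] in every block, $\|\sqrt{v^b}\|_\infty\le\rho_b$ and $\|\sqrt{v^b}\|_1\le k_b\rho_b$;
\item[(iii)] at most $T/2$ of these rounds were not kept.
\end{itemize}
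\end{lemma}

\begin{proof}
See Appendix~\ref{p_square}.
\end{proof}

Part (ii) is exactly what a client needs in order to track the server.

\begin{lemma}\label{track}
If Algorithm~\ref{main} does not fail, then every client $i$ satisfies
\begin{equation*}
|\cT|\,f_i(\bar x)\le\sum_{t\in\cT}\ell_{i,t}(x(t+1))+20\lambda^2\Lambda\,\cE(m).
\end{equation*}
\end{lemma}

\begin{proof}
See Appendix~\ref{p_track}.
\end{proof}

We can now state the upper and lower bounds.

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $1\le m\le n$, Algorithm~\ref{search} uses at most $601\,m\lambda^3$ rounds and returns $\hat x\in\cX$ with
\begin{equation*}
f(\hat x)-f^*\le2^{16}\lambda^3\,\frac{\cE(m)}m .
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix~\ref{p_upper}.
\end{proof}

\begin{theorem}\label{lower}
Let $\cX$ and $\cG$ be symmetric bodies and let $1\le m\le n$. There are losses satisfying Assumption~\ref{a2} on which every sign-equivariant protocol with fewer than $m$ rounds has error at least $\cE(m)/(6m)$.
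\end{theorem}

\begin{proof}
See Appendix~\ref{p_lower}.
\end{proof}

\begin{corollary}\label{cor}
Let $T_{\rm opt}(\varepsilon)$ be the least number of rounds in which a sign-equivariant protocol guarantees error at most $\varepsilon$ for (\ref{problem}). For an absolute constant $C$,
\begin{equation*}
\frac{T^*(\varepsilon)}6-1\le T_{\rm opt}(\varepsilon)\le C\lambda^3\Big(\lambda^3+\ln\Big(2+\frac\Gamma\varepsilon\Big)\Big)T^*(\varepsilon).
\end{equation*}
The upper bound is attained with one vector and one scalar per message.
\end{corollary}

\begin{proof}
See Appendix~\ref{p_cor}.
\end{proof}

\begin{remark}
Neither bound depends on the number of clients. The lower bound allows arbitrarily many vectors per message, so sharing more than one can save at most logarithmic factors in rounds.
\end{remark}

\begin{remark}
As in \cite{as}, the lower bound concerns a structured class of protocols. We do not claim it for protocols that encode arbitrary information in the digits of their messages. We also do not bound the computation needed for (\ref{center}) and (\ref{local}), and we have not optimized the constants or the powers of $\lambda$.
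\end{remark}

\section{Evaluations on Standard Geometries}

In this section, we evaluate $T^*(\varepsilon)$ in closed form. No simulations are reported.

Let $\cX$ be the $\ell_p$ ball of radius $R$, and let the losses be $G$-Lipschitz in $\ell_q$, where $1\le p,q\le\infty$. Then $A(k)=Rk^{1-1/p}$ and $B(k)=Gk^{1/q}$. Corollary~\ref{cor} shows that, up to logarithmic factors, the round complexity is
\begin{equation*}
T^*(\varepsilon)=\begin{cases}
\min\big\{n,\big\lceil(GR/\varepsilon)^{\frac1{1+1/p-1/q}}\big\rceil\big\},&p\le q,\\[3pt]
\min\big\{n,\big\lceil n^{1/q-1/p}\,GR/\varepsilon\big\rceil\big\},&p>q.
\end{cases}
\end{equation*}
Table~\ref{tab} compares this with the bounds discussed in the introduction. For instance, an $\ell_1$-constrained support vector machine takes $\widetilde O(\varepsilon^{-2/3})$ rounds when the features have unit $\ell_2$ norm. It takes $\widetilde O(\varepsilon^{-1/2})$ rounds when they have unit $\ell_1$ norm, as word frequencies do.

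\begin{table}[h]
\caption{Rounds for $G=R=1$ in high dimension, up to logarithmic factors}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
$(p,q)$ & One subgradient & Euclidean methods & This paper\\
 & per round (lower) & (upper) & (both)\\
\hline
$(2,2)$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}$\\
$(1,2)$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}$ & $\varepsilon^{-2/3}$\\
$(2,\infty)$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$ & $\varepsilon^{-2/3}$\\
$(1,\infty)$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}$ & $\varepsilon^{-1/2}$\\
$(4,\infty)$ & $\varepsilon^{-4}$ & $n^{1/4}\varepsilon^{-1}$ & $\varepsilon^{-4/5}$\\
\hline
\end{tabular}
\end{table}

Another route to a protocol is to let the clients smooth their losses, as suggested in \cite{as}, and to run a first-order method on the result. In this way, progress on the problem of \cite{guzman} transfers to our setting. For $q\ge2$, however, the smooth oracle lower bound $\widetilde\Omega(T^{-1-2/p})$ stated in \cite{guzman} limits this black-box reduction to $\varepsilon^{-1/(1/2+1/p)}$ rounds. FedSQ is polynomially faster for every $q>2$.

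The result is not restricted to $\ell_p$ balls. For the sparse relaxation $\cX=\{x:\|x\|_\infty\le1,\ \|x\|_1\le\kappa\}$ with $\ell_1$-bounded features, we have $A(k)=\min\{k,\kappa\}$ and $B(k)=1$. The round complexity is then $\min\{n,1/\varepsilon,\sqrt{\kappa/\varepsilon}\}$ up to logarithmic factors.

\section{Conclusions}

We have determined, up to logarithmic factors, the round complexity of sign-equivariant federated learning with convex Lipschitz losses for every pair of symmetric norms. A mismatch between the two geometries can reduce the number of rounds from $1/\varepsilon$ to $\varepsilon^{-1/2}$ under arbitrary heterogeneity. The reduction is achieved by combining a private drift correction with a cutting-plane trajectory that has a small square function. Smooth losses, matrix norms and lower bounds for unrestricted protocols are not covered by our analysis.

\appendices

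\section{Proof of Lemma \ref{square}}\label{p_square}

All times below are at most $t_0+1$, so $V_t\le\bar V$. Any family of non-overlapping intervals $[t,t']$ with $t<t'$ has at most $T$ members. By (\ref{mono}), it therefore satisfies
\begin{equation}\label{budget}
\sum_{[t,t']}(V_{t'}-V_t+4)\le\bar V+4T=816\,m\lambda^2 .
\end{equation}
Let $S_j^b=(\sum_{t\le t_0}\Delta_j^b(t)^2)^{1/2}$, where the sum includes the rounds that were not kept.

\emph{Step 1: $\|S^b\|_1\le\Lambda$ in every block.} Put $z(t)=\sqrt{c^b(t)}$ and $Q=3264\lambda^2$. By Lemma~\ref{stable} and (\ref{budget}), every family of non-overlapping intervals satisfies
\begin{equation}\label{hell}
\sum_{[t,t']}\|z(t')-z(t)\|_2^2\le Q .
\end{equation}
We bound $M_j=\max_tz_j(t)$ by the Rademacher--Menshov argument. Let $\mathcal I_l$ be the family of intervals $[1+a2^l,1+(a+1)2^l]$, with $a$ a nonnegative integer, that are contained in $[1,t_0+1]$. At most $1+\log_2T\le9\lambda$ of these families are nonempty. By the binary expansion of $t-1$, the interval $[1,t]$ is a union of at most one member of each family. Hence
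\begin{equation*}
M_j\le z_j(1)+\sum_l\Big(\sum_{[t,t']\in\mathcal I_l}(z_j(t')-z_j(t))^2\Big)^{1/2}.
\end{equation*}
Since $\|z(1)\|_2\le1$, (\ref{hell}) gives $\|M\|_2\le1+9\lambda\sqrt Q\le10\lambda\sqrt Q$. Moreover, $|\Delta_j^b(t)|\le2M_j|z_j(t+1)-z_j(t)|$. The Cauchy--Schwarz inequality and (\ref{hell}) now give
\begin{equation*}
\|S^b\|_1\le2\|M\|_2\sqrt Q\le20\lambda Q\le\Lambda .
\end{equation*}

\emph{Step 2: tail blocks.} Put $\zeta_j(t)=k_b\Delta_j^b(t)/2\in[-1,1]$. By Lemma~\ref{stable} and (\ref{budget}),
\begin{equation*}
\sum_{t\le t_0}\sum_jw_j^b(t)\zeta_j(t)^2\le3264\,m\lambda^2 .
\end{equation*}
Because $w_j^b(t+1)\le2w_j^b(t)$, the update (\ref{wup}) gives
\begin{equation*}
\sum_jw_j^b(t_0+2)\le m+\frac{6528\,m\lambda^2}\Lambda\le2m .
\end{equation*}
Each weight started at $m/n$, so $\prod_t(1+\zeta_j(t)^2/\Lambda)\le2n$. Using $\ln(1+a)\ge a/2$ on $[0,1]$, we get $\sum_t\zeta_j(t)^2\le2\Lambda\lambda$. Thus $(S_j^b)^2\le8\Lambda\lambda/k_b^2\le\Lambda^2/k_b^2$.

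\emph{Step 3: head blocks.} By Step~1, at most $m$ coordinates of a head block have $S_j^b>\Lambda/m$. Hence $|H_{t_0+2}|\le2m$, which completes the proof of (i).

Let $t$ be a kept round, so that $H_t=H_{t+1}=H_{t+2}$.\begin{itemize}
\item If $(b,j)$ lies in this set, then $\Delta_j^b(t)=0$, because $t$ and $t+1$ belong to one phase.
\item Otherwise, $\sum_{t'\le t}\Delta_j^b(t')^2\le\Lambda^2/m^2$ by (\ref{hup}).
\end{itemize}
Applying this to the last kept round in which the coordinate moves, we obtain $\sum_{t\in\cT}\Delta_j^b(t)^2\le\Lambda^2/m^2=\Lambda^2/k_b^2$. Since $v_j^b=A_b^2\sum_{t\in\cT}\Delta_j^b(t)^2$, Steps 1--3 prove (ii).

\emph{Step 4: counting.} At most $6\bar V$ phases end because $V_t$ has risen by more than $1/6$. The frozen set changes at most $2m$ times, and each change prevents at most two rounds from being kept. The total is at most $96m\lambda^2+4m\le T/2$, which proves (iii).

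\section{Proof of Lemma \ref{track}}\label{p_track}

We first prove two properties of $\Psi_b$, omitting the index $b$ from $\rho_b$ and $\beta_b$.

\emph{Step 1.} If $\|\delta\|_\infty\le\rho$ and $g\in\partial_u\Psi_b(u;v)$, then
\begin{align}
\Psi_b(u+\delta;v+\delta^2)\le{}&\Psi_b(u;v)+\langle g,\delta\rangle\nonumber\\
&+5\beta\sum_j\Big(\sqrt{v_j+\delta_j^2}-\sqrt{v_j}\Big).\label{onestep}
\end{align}
It suffices to treat one coordinate and each of the two terms separately.

For the hyperbolic cosine, apply $e^{a-a^2}\le1+a$, valid for $|a|\le1/2$, with $a=\pm\delta/(2\rho)$. This shows that the new value of the term is at most its old value plus its derivative in $u$ times $\delta$.

For $\psi(u,v)=\sqrt{u^2+v}$, let $g'\in\partial_u\psi(u,v)$ and
\begin{equation*}
\omega=\psi(u+\delta,v+\delta^2)-\psi(u,v)-g'\delta .
\end{equation*}
Since $\psi$ is the Euclidean norm of $(u,\sqrt v)$ and $|g'|\le1$, we have $\omega\le3|\delta|$. If $v>0$, concavity of the square root also gives $\omega\le\delta^2/\psi(u,v)\le\delta^2/\sqrt v$. Hence $\omega(2\sqrt v+|\delta|)\le5\delta^2$. For $\delta\ne0$ it follows that
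\begin{equation*}
\omega\le\frac{5\delta^2}{\sqrt{v+\delta^2}+\sqrt v}=5\big(\sqrt{v+\delta^2}-\sqrt v\big),
\end{equation*}
and the case $\delta=0$ is trivial. This proves (\ref{onestep}).

\emph{Step 2.} If $\|\sqrt v\|_\infty\le\rho$ and $\xi\in\cG$, then for all $u$,
\begin{equation}\label{conj}
\langle\xi,u\rangle\le\Psi_b(u;v)+4\lambda\rho B_b .
\end{equation}
A coordinate with $|\xi_j|\le\beta$ satisfies $\xi_ju_j\le\beta\sqrt{u_j^2+v_j}$. Since $\beta=B_b/k_b$, there are fewer than $k_b$ other coordinates, and so their values $|\xi_j|$ sum to at most $B_b\le n\beta$. For such a coordinate, put $a=|u_j|/(2\rho)$. Its hyperbolic cosine term is at least $\beta\rho e^a/(3n)$, and maximizing over $a$ gives
\begin{equation*}
2\rho|\xi_j|a-\frac{\beta\rho}{3n}e^a\le2\rho|\xi_j|\ln(6n^2)\le4\lambda\rho|\xi_j| .
\end{equation*}
Summing over the coordinates proves (\ref{conj}).

\emph{Step 3.} Consider a kept round $t$, and mark updated values by a prime. Lemma~\ref{square}(ii) implies $\|\delta^b(t)\|_\infty\le\rho_b$. By (\ref{kkt}) and convexity,
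\begin{equation*}
\Psi_b(u_i^b;v^b)\le\Psi_b(d_i^b;v^b)+\langle g_i(t),u_i^b-d_i^b\rangle .
\end{equation*}
Combining this with (\ref{onestep}), we obtain
\begin{align*}
&\Psi_b(d_i^{b\prime};v^{b\prime})-\Psi_b(d_i^b;v^b)\\
&\quad\le\langle g_i(t),d_i^{b\prime}-d_i^b\rangle+5\beta_b\big(\|\sqrt{v^{b\prime}}\|_1-\|\sqrt{v^b}\|_1\big).
\end{align*}
By (\ref{accum}), the inner products sum over $b$ to
\begin{equation*}
\langle g_i(t),x(t+1)-x_i(t)\rangle=\ell_{i,t}(x(t+1))-f_i(x_i(t)).
\end{equation*}
The other rounds change neither $d_i^b$ nor $v^b$. Initially, $\Psi_b(0;0)=\beta_b\rho_b\le\rho_bB_b$. At the end, $\beta_b\|\sqrt{v^b}\|_1\le\rho_bB_b$ by Lemma~\ref{square}(ii). The final values therefore satisfy
\begin{align}
\sum_b\Psi_b(d_i^b;v^b)\le{}&\sum_{t\in\cT}\big[\ell_{i,t}(x(t+1))-f_i(x_i(t))\big]\nonumber\\
&+6\sum_b\rho_bB_b .\label{tele}
\end{align}
Take $\xi\in\partial f_i(\bar x)\subseteq\cG$. By convexity and (\ref{accum}),
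\begin{equation*}
|\cT|f_i(\bar x)\le\sum_{t\in\cT}f_i(x_i(t))+\sum_b\langle\xi,d_i^b\rangle .
\end{equation*}
Applying (\ref{conj}) and then (\ref{tele}) gives
\begin{equation*}
|\cT|f_i(\bar x)\le\sum_{t\in\cT}\ell_{i,t}(x(t+1))+10\lambda\sum_b\rho_bB_b .
\end{equation*}
There are at most $2\lambda$ blocks, and $\rho_bB_b=\Lambda A_bB_b/k_b\le\Lambda\cE(m)$. This proves the lemma.

\section{Proof of Theorem \ref{upper}}\label{p_upper}

\emph{A run with $\gamma\ge f^*+\varepsilon_0$ does not fail.} Let $U$ be the cube of all $y$ with entries in $[0,1/(\lambda n)]$. Every $y\in U$ satisfies the block constraints and $\|Py\|_\infty\le A(n)/n$, so $U\subseteq K_1$. By (\ref{onto}), there is $y^*\in K_1$ with $f(Py^*)=f^*$. Put $\theta=1/(2n^3)$ and $U'=(1-\theta)y^*+\theta U$.

On $\cX$ we have $f\le f^*+2\Gamma$. By convexity and (\ref{gamma}), every $y\in U'$ satisfies
\begin{equation*}
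\ell_t(Py)\le f(Py)\le f^*+2\theta\Gamma\le\gamma .
\end{equation*}
Thus every $K_t$ contains $U'$, a cube of side $1/(2\lambda n^4)$.

Suppose that the first $t-1$ rounds were completed. By Lemma~\ref{square}(i), $|H_{t+1}|\le2m$ and $r_{t+1}\le2\lambda(m\lambda+2m)\le6m\lambda^2$ on $K_1$. Integrating over the projection of $U'$ gives
\begin{equation*}
V_{t+1}\le6m\lambda^2+2m\ln(2\lambda n^4)\le6m\lambda^2+10m\lambda\le\bar V .
\end{equation*}
So round $t$ is completed as well.

\emph{A run that does not fail returns a good point.} Since $c(t+1)\in K_{t+1}$, we have $x(t+1)\in\cX$ and $\ell_t(x(t+1))\le\gamma$. By Lemma~\ref{square}(iii), $|\cT|\ge100m\lambda^2$. Averaging Lemma~\ref{track} over the clients gives
\begin{equation*}
f(\bar x)\le\gamma+\Lambda\varepsilon_0/5 .
\end{equation*}

\emph{Bisection.} By (\ref{gamma}), $f^*\ge f(0)-n^3\varepsilon_0$. Together with the two statements above, this shows that Algorithm~\ref{search} maintains
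\begin{equation*}
\gamma_-<f^*+\varepsilon_0,\qquad f(\hat x)\le\gamma_++\Lambda\varepsilon_0/5 .
\end{equation*}
It stops after at most $3\lambda$ runs, having used at most $1+3\lambda T\le601m\lambda^3$ rounds. At that point, $f(\hat x)-f^*\le(2+\Lambda/5)\varepsilon_0\le\Lambda\varepsilon_0$.

\section{Proof of Theorem \ref{lower}}\label{p_lower}

Let $k\ge m$ attain $\cE(m)$, and put $a=A(k)/k$, $\beta=B(k)/k$ and $l=\lfloor k/m\rfloor$. Choose disjoint sets $I_1,\dots,I_m$ of $l$ coordinates each. Define $z_0(x)=la$ and $z_s(x)=\sum_{j\in I_s}x_j$ for $1\le s\le m$. Let
\begin{equation*}
F_{\rm odd}=\beta\sum_{s\text{ odd}}|z_s-z_{s-1}|,\quad F_{\rm even}=\beta\sum_{s\text{ even}}|z_s-z_{s-1}|,
\end{equation*}
with sums over $1\le s\le m$. Give each function to $\lfloor N/2\rfloor$ clients, and give the zero function to a remaining client. Every subgradient has at most $k$ nonzero entries, each of size at most $\beta$, so it lies in $\cG$. The vector equal to $a$ on $\bigcup_sI_s$ and zero elsewhere lies in $\cX$, so $f^*=0$.

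We claim that all vectors sent in the first $t<m$ rounds are supported on $I_{\le t}=I_1\cup\dots\cup I_t$. This holds for $t=0$. Suppose that it holds for $t$.
\begin{itemize}
\item A loss that does not contain the term with index $t+1$ is unchanged when all coordinates outside $I_{\le t}$ are negated.
\item A loss that contains this term does not contain the term with index $t+2$. It is unchanged when all coordinates outside $I_{\le t+1}$ are negated.
\end{itemize}
In both cases, the sign change also fixes every vector the client has received. By equivariance it fixes every vector the client sends, so these are supported on $I_{\le t+1}$. The same argument applies to the broadcast and to the output of the server.

After fewer than $m$ rounds we therefore have $z_m(\hat x)=0$. By the triangle inequality and $l\ge k/(2m)$,
\begin{equation*}
f(\hat x)\ge\frac{\lfloor N/2\rfloor}N\,\beta la\ge\frac{\beta ka}{6m}=\frac{\cE(m)}{6m}.
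\end{equation*}

\section{Proof of Corollary \ref{cor}}\label{p_cor}

Suppose that a protocol guarantees error $\varepsilon$ in $t$ rounds. If $t<n$, Theorem~\ref{lower} with $m=t+1$ gives $T^*(6\varepsilon)\le t+1$. If $t\ge n$, this inequality is trivial. Since $\cE$ is nonincreasing, $T^*(\varepsilon)\le6T^*(6\varepsilon)$. The lower bound follows.

For the upper bound, let $m=\Lambda T^*(\varepsilon)$. If $m\le n$, then $T^*(\varepsilon)<n$, and so $\cE(m)\le\cE(T^*(\varepsilon))\le\varepsilon T^*(\varepsilon)$. Theorem~\ref{upper} then gives error at most $\varepsilon$ in $O(\lambda^6T^*(\varepsilon))$ rounds.

If $m>n$, run the center-of-gravity method, with each client reporting its loss value and its subgradient of least Euclidean norm. This protocol is sign-equivariant, and after $t$ rounds its error is at most $2\Gamma(1-1/e)^{t/n}$ \cite[Theorem 2.1]{bubeck}. It needs $O(n\ln(2+\Gamma/\varepsilon))$ rounds, and $n<\Lambda T^*(\varepsilon)$.

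\end{document}
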